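# A Complete Test for Global Identifiability of Reaction Networks from Large Volume Stationary Cumulants

Claude

*Autonomous unpublished manuscript*

## Abstract

Grunberg and Del Vecchio gave a sufficient algebraic condition for the rate constants of a reaction network to be globally identifiable, up to a common factor, from the stationary mean and covariance of the linear noise approximation. We give a decidable, necessary and sufficient condition for global identifiability from the large volume limits of all stationary cumulants. It applies to any fully observed mass action network with a unique, exponentially stable equilibrium. The main step is to show that, for $n$ species and a network of degree $D$, the cumulants of order at most $(4nD)^{21n^2}$ determine all the others, whatever the rate constants. A bimolecular example shows that order $2^{n-1}$ does not suffice. For dissipative networks with a globally attracting equilibrium, the condition is equivalent to identifiability of the exact chemical master equation with a Lipschitz bound that is uniform over large volumes, on compact parameter sets. For stable networks whose reactions have order at most one, it decides exact global identifiability at every volume.

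## 1 Introduction

Before a model is fitted to data, one should know whether ideal data would determine its parameters. The model is *globally* identifiable if this is so for every admissible parameter value. For rational ODE models, a computable number of derivatives of the output carries all the information about the parameters, and complete algorithms are built on this fact [13].

For stochastic reaction networks, the answer depends on what is measured. Identifiability has been studied from transition rates [8], from the law of the diffusion approximation [9], and from time series of population distributions [4]. Often only the stationary distribution is available. The stationary moment equations are linear in the rate constants, which has been used for estimation [1, 16]. For linear stochastic differential equations, Dettling et al. [6] studied identifiability from the stationary covariance, and Recke and Hansen [19] proved generic identifiability using one higher cumulant.

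The closest earlier work is by Grunberg and Del Vecchio [11]. They write the stationary equations of the linear noise approximation (LNA) as $A(x,P)k=0$, where $x$ is the mean, $P$ the covariance and $k$ the vector of rate constants. Their main theorem states that the LNA is globally identifiable if an ideal built from the minors of $A$ contains $1$. A failure of this test is inconclusive. The test must fail when there are more than $n(n+3)/2+1$ reactions among $n$ species, and it can fail when the distribution does determine $k$ (Example 2). Its conclusion also concerns the approximation and not the chemical master equation (CME).

In this work we extend their certificate to cumulants of every order and prove that the extension is complete at an explicit finite order. Noetherianity alone would show that some order suffices, but would give no rule for stopping. We obtain such a rule by bounding the order to which a polynomial can vanish on the unstable manifold of a Hamiltonian equilibrium without vanishing identically. Gabrielov [10] proved a bound of this kind for trajectories through nonsingular points, and we use it. The estimates at singular points in [18, 2] concern a single trajectory and involve a constant that depends on the system. Our bound depends only on degree and dimension, so it is unaffected by widely separated time scales.

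The Hamiltonian description of the large volume limit is classical [15, 7]. Our proof also adapts two known ideas: bounding critical values by degrees, as in effective Łojasiewicz inequalities [5], and following a transversal set along a hyperbolic flow, as in the inclination lemma [14].

Section 2 introduces the model and the tools. Section 3 contains the main theorem. Section 4 treats model discrimination and gives the exponential lower bound. Section 5 transfers the results to the exact CME.

## 2 Problem Setting

### 2.1 The master equation and its large volume limit

Consider $r$ distinct reactions $y_j\to y_j'$ among $n$ species, where $y_j\ne y_j'$ lie in $\mathbb N^n$. Put $\zeta_j=y_j'-y_j$. The *order* of reaction $j$ is $|y_j|$, the sum of the entries of $y_j$. The *degree* of the network is the least integer $D\ge2$ with $|y_j|+\max(|y_j|,|y_j'|)\le D$ for all $j$.

At volume $\Omega=1/h$, the count vector $X$ jumps by $\zeta_j$ at rate $k_jh^{|y_j|-1}X!/(X-y_j)!$. The reaction rate equation is
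$$\dot x=f(x;k)=\sum_jk_jx^{y_j}\zeta_j .$$
Let $K=\{k:g_1(k)>0,\dots,g_l(k)>0\}$, where the $g_i$ are polynomials with rational coefficients that include $k_1,\dots,k_r$. The case $K=\mathbb R^r_{>0}$ is the one in the main theorem of [11], and we make the same standing assumption.

**Condition 1.** For each $k\in K$, $f(\cdot\,;k)$ has exactly one zero $x^*(k)$ in $\mathbb R^n_{\ge0}$, and the Jacobian $J$ at this zero is Hurwitz.

Write $z=\mathbf 1+u$. The stationary generating function $G(z)=\mathbb E z^X$ satisfies
$$\sum_jk_j(z^{y_j'}-z^{y_j})(h\partial)^{y_j}G=0. \tag{1}$$
The Taylor coefficients $w^h_\alpha$ of $W^h(u)=h\log G(\mathbf 1+u)$ are the factorial cumulants of $X$ divided by $\Omega\,\alpha!$. Those with $|\alpha|\le m$ carry the same information as the moments of order at most $m$. Dividing (1) by $G$ gives
$$\sum_jk_j(z^{y_j'}-z^{y_j})(\nabla W^h+h\partial)^{y_j}1=0. \tag{2}$$
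At $h=0$ this becomes
$$H_k(u,\nabla W)=0,\qquad H_k(u,a)=\sum_jk_j(z^{y_j'}-z^{y_j})a^{y_j}. \tag{3}$$
The polynomial $H_k$ has degree at most $D$, and $H_k(u,a)=u\cdot f(a;k)+O(|u|^2)$.

**Lemma 2.1.** Let $f(x;k)=0$, with Hurwitz Jacobian $J$ at $x$. Equation (3) has a unique formal power series solution with $W(0)=0$ and $\nabla W(0)=x$. Its terms of degree at most $m$ are uniquely determined by $x$ and the terms of degree at most $m$ of (3), and those terms of (3) involve no other coefficients of $W$.

*Proof.* Let $W_m$ be the homogeneous part of $W$ of degree $m$. For $m\ge2$, the part of (3) of degree $m$ is $u\cdot J\nabla W_m$ plus terms in $W_1,\dots,W_{m-1}$. On forms of degree $m$, the eigenvalues of $u\cdot J\nabla$ are sums of $m$ eigenvalues of $J$, so they are nonzero. ∎

We denote the solution with $x=x^*(k)$ by $W_k=\sum_\alpha w_\alpha(k)u^\alpha$ and call its coefficients the *limiting cumulants*. Section 5 gives conditions under which $w_\alpha^h\to w_\alpha$.

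Put $P=\nabla^2W(0)+\operatorname{diag}x$. The linear part of (3) is $u\cdot f(x;k)$, and the quadratic part is
$$\tfrac12u^T\Big(JP+PJ^T+\sum_jk_jx^{y_j}\zeta_j\zeta_j^T-\operatorname{diag}f(x;k)\Big)u. \tag{4}$$
Thus truncation at degree two gives the stationary equations of the LNA.

**Example 1.** Take $\emptyset\to\mathrm X$ with rate $k_0$, and $i\mathrm X\to(i-1)\mathrm X$ with rate $k_i$ for $1\le i\le\ell$. Condition 1 holds for all $k>0$, and
$$H_k=u\Big(k_0-a\sum_{i=1}^\ell k_i(za)^{i-1}\Big).$$
The case $\ell=2$ is the first example of [11].

### 2.2 Identifiability

Multiplying $k$ by a constant does not change the stationary distribution, so only the ray through $k$ can be recovered.

**Definition 2.1.** A network is *$m$-identifiable* over $K$ if any $k,k'\in K$ for which $W_k$ and $W_{k'}$ agree through degree $m$ are proportional. It is *macroscopically identifiable* over $K$ if any $k,k'\in K$ with $W_k=W_{k'}$ are proportional.

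Both properties are global, in that no parameter values are excluded. By (4), 2-identifiability is the stationary global identifiability of [11].

### 2.3 Algebraic and dynamical tools

We use the following published results.

**Real Nullstellensatz and Tarski–Seidenberg theorem** [3]. An ideal of real polynomials has no real zero if and only if it contains $1+\sigma$ for some sum of squares $\sigma$. Solvability over $\mathbb R$ of a finite Boolean combination of polynomial equations and inequalities with rational coefficients is decidable.

**Bézout inequality** [12]. Define the degree of a complex affine algebraic set as the sum of the degrees of its irreducible components. It is at most the product of the degrees of any defining polynomials. It does not increase on passing to the closure of a linear projection.

**Gabrielov's bound** [10]. Consider a polynomial of degree at most $p\ge N-1$ and a polynomial vector field of degree at most $q\ge1$ on $\mathbb C^N$. On the trajectory through a point where the field is nonzero, the polynomial either vanishes identically or has a zero of multiplicity at most
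$$2^{2N-1}\sum_{i=1}^N\big(p+(i-1)(q-1)\big)^{2N}.$$

**Unstable manifold theorem** [14]. A hyperbolic equilibrium of a smooth vector field has a smooth, locally invariant manifold tangent to the unstable subspace. This manifold contains every point whose backward orbit stays in a sufficiently small neighborhood of the equilibrium.

## 3 Certifying Identifiability Beyond the LNA

Equation (3) is linear in $k$. Treat $w=(w_\alpha)_{1\le|\alpha|\le m}$ as variables, and put $x_i=w_{e_i}$. The terms of (3) of degree at most $m$ then read
$$A_m(w)k=0,$$
where $A_m$ is a polynomial matrix with $r$ columns. With auxiliary variables $s_i$ and $t_i$, define
$$\mathcal I_m=\big\langle\, x_i-s_i^2,\ \ t_i^2g_i(k)-1,\ \ A_m(w)k,\ \ \text{the }(r-1)\times(r-1)\text{ minors of }A_m(w)\,\big\rangle .$$
Finally, set
$$m_*=(4nD)^{21n^2}.$$

**Theorem 3.1.** Consider a mass action network with $n$ species and degree $D$ that satisfies Condition 1 on $K$. The following are equivalent.

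1. The network is macroscopically identifiable over $K$.
2. The network is $m_*$-identifiable over $K$.
3. For some $m\le m_*$, the ideal $\mathcal I_m$ contains $1+\sigma$, where $\sigma$ is a sum of squares.

In particular, macroscopic identifiability over $K$ is decidable.

**Remark 3.1.** By (4), $A_2$ is obtained from the matrix $A(x,P)$ of [11] by a linear change of variables and invertible row operations. The hypothesis of [11, Theorem 3.2] therefore implies statement 3 with $m=2$ and $\sigma=0$.

We first treat a fixed order. The argument is that of [11, Theorem 3.1], with Lemma 2.1 in place of the Lyapunov equation.

**Lemma 3.1.** Under Condition 1, the following are equivalent for each $m\ge1$:

- the network is $m$-identifiable over $K$;
- $\operatorname{rank}A_m(w(k))=r-1$ for all $k\in K$;
- $\mathcal I_m$ contains $1+\sigma$ for a sum of squares $\sigma$.

*Proof.* Let $k,k'\in K$. By Condition 1 and Lemma 2.1, $A_m(w(k))k'=0$ if and only if $W_k$ and $W_{k'}$ agree through degree $m$. The kernel of $A_m(w(k))$ contains $k$, and $K$ is open. So the kernel has dimension at least two if and only if it contains a vector of $K$ that is not proportional to $k$. This proves the first equivalence.

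At a real zero of $\mathcal I_m$ we have $k\in K$, $x\ge0$ and $A_m(w)k=0$. Hence $x=x^*(k)$ and $w=w(k)$, and the rank is less than $r-1$. Conversely, every $k\in K$ at which the rank is less than $r-1$ gives a real zero. The real Nullstellensatz completes the proof. ∎

The next theorem shows that nothing new happens beyond order $m_*$.

**Theorem 3.2.** Let $W$ be the series of Lemma 2.1 for a network with $n$ species and degree at most $D$. Let $F(u,a)$ be a real polynomial of degree at most $D$. If the series $F(u,\nabla W)$ has no terms of degree at most $m_*$, then it is zero.

*Proof.* We represent $\nabla W$ as an unstable manifold. High order contact lets us deform small spheres on this manifold toward an invariant subset of $\{F=0\}$. The flow then carries these spheres back to the manifold.

*Step 1: the flow.* Put $v=a-x$, and let $\xi$ be the vector field
$$\dot u=-\nabla_aH_k=-\big(J^T+O(|u|+|v|)\big)u,\qquad \dot v=\nabla_uH_k=Jv+O(|u|+|v|^2).$$
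The form of the first equation uses $H_k(0,a)\equiv0$. The origin is hyperbolic, with stable subspace $\{u=0\}$. Its unstable manifold is therefore a smooth graph $v=\gamma(u)$ with $\gamma(0)=0$.

Differentiating (3) shows that $v=\nabla W(u)-x$ is a formally invariant graph. There is only one such graph through the origin. Indeed, its part of degree $m$ is determined from the lower parts by the operator $\gamma_m\mapsto-D\gamma_m\,J^Tu-J\gamma_m$, whose eigenvalues have positive real part. Hence $\nabla W-x$ is the Taylor series of $\gamma$.

Change coordinates linearly in $u$, and separately in $v$, so that $|u|^2$ and $|v|^2$ are quadratic Lyapunov functions for $J^T$ and $J$. This preserves degrees. Choose $\varepsilon>0$ small and then $\rho>0$ much smaller. On the box $B=\{|u|\le\rho,\ |v|\le\varepsilon\}$ we then have
$$c|u|^2\le\frac{d}{dt}|u|^2\le C|u|^2,\qquad \frac{d}{dt}|v|^2<0\ \text{ when }|v|=\varepsilon, \tag{5}$$
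with $c,C>0$. We may also assume that $|\gamma(u)|<\varepsilon$ for $|u|\le\rho$, and that every point whose backward orbit stays in $B$ lies on the graph of $\gamma$.

*Step 2: an invariant algebraic set.* Apply Gabrielov's bound with $N=2n$, $p=\max(D,2n)$ and $q=D-1$. Since $p+(N-1)(q-1)\le2nD$, the bound is at most $\mu=n(4nD)^{4n}$. Define
$$\Phi=\sum_{j=0}^{\mu}(\xi^jF)^2,\qquad Z=\{\Phi=0\}\subset\mathbb R^{2n}.$$
The polynomial $F$ vanishes on the whole trajectory through any point of $Z$. This follows from Gabrielov's bound at points where $\xi\neq0$, and it is trivial at the others. Hence $Z$ is invariant. Also
$$\deg\Phi\le2D(\mu+1)\le d:=(4nD)^{4n+1}.$$

By hypothesis, the restriction of $F$ to the graph of $\gamma$ vanishes to order at least $m_*+1$ at $u=0$. The field $\xi$ is tangent to the graph and vanishes at the origin, so the same holds for every $\xi^jF$. Thus
$$\Phi(u,\gamma(u))=O(|u|^{2m_*+2}). \tag{6}$$

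*Step 3: a gap in the critical values.* For $0<\tau<\rho$, regard $\Phi(u,v)$ as a function on the closed manifold
$$N_\tau=\{(u,v,y)\in\mathbb R^{2n+1}:\ |u|^2=\tau^2,\ |v|^2+y^2=\varepsilon^2\}.$$
Put $\Delta=4d^{2n+2}$. We claim that, for some $c_0>0$ and all small $\tau$, every positive critical value of $\Phi$ on $N_\tau$ is at least $c_0\tau^\Delta$.

A critical point with value $t$ gives a solution of
$$u\cdot u=\tau^2,\quad v\cdot v+y^2=\varepsilon^2,\quad \nabla_u\Phi=\lambda_1u,\quad \nabla_v\Phi=\lambda_2v,\quad \lambda_2y=0,\quad t=\Phi .$$
Consider all complex solutions, with $\tau$ and $t$ among the unknowns. There are two quadrics and $2n+2$ equations of degree at most $d$, so the solution set has degree at most $\Delta$.

For fixed $\tau$, the differential $d\Phi=\lambda_1u\cdot du+\lambda_2(v\cdot dv+y\,dy)$ vanishes along the solution set. So $\Phi$ is constant on each irreducible component, and $t$ takes finitely many values. The closure of the projection to the $(\tau,t)$ plane therefore has dimension at most one and degree at most $\Delta$. It lies in the zero set of a nonzero polynomial of degree at most $\Delta$.

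Remove all factors $t$ from this polynomial, and call the result $Q$. Then $Q(\tau,0)\not\equiv0$, so $|Q(\tau,0)|\ge c_1\tau^\Delta$ for small $\tau$, with $c_1>0$. A positive critical value $t$ is bounded by $\max_B\Phi$ and satisfies $Q(\tau,t)=0$. Hence
$$c_1\tau^\Delta\le|Q(\tau,0)-Q(\tau,t)|\le C_1t,$$
which proves the claim.

*Step 4: deforming a sphere.* Since $(4n+1)(2n+2)\le20n^2$, we have $\Delta<2m_*+2$. Define $S_0:\mathbb S^{n-1}\to N_\tau$ by
$$S_0(\omega)=\Big(\tau\omega,\ \gamma(\tau\omega),\ \sqrt{\varepsilon^2-|\gamma(\tau\omega)|^2}\Big).$$
By (6) and Step 3, for small $\tau$ the function $\Phi$ has no critical value in $(0,\max\Phi\circ S_0]$.

Let $\delta>0$. The gradient of $\Phi$ on $N_\tau$ is bounded away from zero on the compact set $\{\delta\le\Phi\le\max\Phi\circ S_0\}$. So in finite time the negative gradient flow deforms $S_0$ into a map on whose image $\Phi\le\delta$. Dropping the coordinate $y$, we obtain a continuous map
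$$S_\delta:\mathbb S^{n-1}\to\{|u|=\tau,\ |v|\le\varepsilon,\ \Phi\le\delta\}$$
whose $u$ component is homotopic to $\omega\mapsto\tau\omega$ in $\mathbb R^n\setminus\{0\}$.

*Step 5: returning to the unstable manifold.* Fix $u_0$ with $0<|u_0|<\rho$, and take $\tau<|u_0|$ small. By (5), the $\xi$-orbit of a point with $|u|=\tau$ and $|v|\le\varepsilon$ stays in $B$ until it crosses $\{|u|=|u_0|\}$, and it crosses transversally. The crossing point defines a continuous map $E$.

Along these orbits $u\ne0$. So the $u$ component of $E\circ S_\delta$, divided by $|u_0|$, is a self-map of $\mathbb S^{n-1}$ homotopic to the identity. Such a map is surjective. Hence some $p_\delta$ in the image of $S_\delta$ has $u(E(p_\delta))=u_0$.

Let $\delta\to0$ along a subsequence on which $p_\delta$ converges. The limit $p$ lies in $Z$. By invariance, $q_\tau=E(p)$ lies in $Z$, and its $u$ component is $u_0$. By (5), the backward orbit of $q_\tau$ stays in $B$ for a time at least $(2/C)\log(|u_0|/\tau)$.

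Now let $\tau\to0$. Any limit point of $q_\tau$ lies in $Z$, has $u$ component $u_0$, and has its entire backward orbit in $B$. It must be $(u_0,\gamma(u_0))$. Thus $F$ vanishes on the graph of $\gamma$ near the origin, and the Taylor series $F(u,\nabla W)$ is zero. ∎

*Proof of Theorem 3.1.* Suppose that $W_k$ and $W_{k'}$ agree through degree $m_*$. By Lemma 2.1, $H_{k'}(u,\nabla W_k)$ has no terms of degree at most $m_*$. Theorem 3.2 with $F=H_{k'}$ shows that this series is zero, and uniqueness in Lemma 2.1 gives $W_k=W_{k'}$. So statement 1 implies statement 2.

By Lemma 3.1, statement 2 implies statement 3. Statement 3 implies $m$-identifiability for some $m$, and hence statement 1. Finally, the existence of a real zero of $\mathcal I_{m_*}$ is decidable. ∎

**Remark 3.2.** One would test $m=2,3,\dots$ in turn and stop at the first success. The order $m_*$ is far too large for practical computation. Its role is to make failure conclusive.

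### 3.1 Examples

**Example 1 (continued).** Here $r=\ell+1$ and $A_m$ has $m$ rows, so every order $m<\ell$ fails. In particular, the LNA is not identifiable when $\ell\ge3$.

Put $a=W'(u)$ and $\chi=za$. Equation (3) gives $k_0z=\sum_ik_i\chi^i$, so $\chi'(0)>0$. Also $a(0)>0$. The series $ua\chi^{i-1}$, $1\le i\le\ell$, are therefore linearly independent modulo $u^{\ell+1}$. Thus $A_\ell$ has rank $r-1$ for all $k>0$, and the network is $\ell$-identifiable.

**Example 2 (mutual activation).** Let $\mathrm X_i$ be produced at rate $b_i$ and degraded at rate $d_i$, for $i=1,2$. Add $\mathrm X_1\to\mathrm X_1+\mathrm X_2$ with rate $k_{12}$, and $\mathrm X_2\to\mathrm X_1+\mathrm X_2$ with rate $k_{21}$. Condition 1 holds on $K=\{k>0:d_1d_2>k_{12}k_{21}\}$. We have $H_k=u_1E_1+u_2E_2$, where
$$E_1=b_1-d_1a_1+k_{21}z_2a_2,\qquad E_2=b_2-d_2a_2+k_{12}z_1a_1 .$$

Let $C=\nabla^2W_k(0)$. Then $C_{12}\ne0$. Otherwise the coefficients of $u_1^2$ and $u_2^2$ in (3) would give $C=0$, and that of $u_1u_2$ would give $k_{21}x_2+k_{12}x_1=0$, which is impossible.

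Let $k'$ be in the kernel of $A_3(w(k))$. Since $C_{12}\neq0$, the coefficients of $u_i$ and $u_i^2$ force $H_{k'}=\alpha_1u_1E_1+\alpha_2u_2E_2$ for some scalars $\alpha_i$. Suppose that $\alpha_1\ne\alpha_2$. Then $E_1$ and $E_2$ are both $O(|u|^3)$ at $a=\nabla W_k$. Put $c_i=b_i/d_i$, $\kappa_1=k_{21}/d_1$, $\kappa_2=k_{12}/d_2$ and $\kappa=\kappa_1\kappa_2<1$. Solving for $a$ gives, up to $O(|u|^3)$,
$$a_1=\frac{c_1+\kappa_1c_2z_2}{1-\kappa z_1z_2},\qquad a_2=\frac{c_2+\kappa_2c_1z_1}{1-\kappa z_1z_2}. \tag{7}$$
The identity $\partial_2a_1=\partial_1a_2$ then requires
$$\kappa_1c_2+\kappa c_1z_1-\kappa_2c_1-\kappa c_2z_2=O(|u|^2). \tag{8}$$
This is impossible because $\kappa c_1>0$. So the network is 3-identifiable over $K$.

It is not 2-identifiable. If $c_1=c_2$ and $\kappa_1=\kappa_2$, the left side of (8) vanishes at $u=0$. The affine part of (7) is then a gradient, and by Lemma 2.1 it is the affine part of $\nabla W_k$. Every choice of $(\alpha_1,\alpha_2)$ then gives a vector in the kernel of $A_2$.

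## 4 Model Discrimination

Theorem 3.2 allows $F$ to come from a different network. It therefore turns the sufficient condition for discriminability in [11, Section 4] into a complete test for limiting cumulants. The parameter sets need not be open.

**Theorem 4.1.** Consider two networks on the same $n$ species, both of degree at most $D$. Suppose that they satisfy Condition 1 on semialgebraic sets $K_1$ and $K_2$ of nonnegative rate vectors, defined over $\mathbb Q$. Let $A_m^{(1)}$ and $A_m^{(2)}$ be their matrices. The networks have the same limiting cumulants for some $k\in K_1$ and $k'\in K_2$ if and only if the system
$$A^{(1)}_{m_*}(w)k=0,\qquad A^{(2)}_{m_*}(w)k'=0,\qquad x\ge0,\quad k\in K_1,\quad k'\in K_2$$
has a real solution. This property is decidable.

*Proof.* By Condition 1 and Lemma 2.1, the system says that the two series agree through degree $m_*$. Apply Theorem 3.2 to the first series, with $F$ the Hamiltonian of the second network. The first series then solves the second equation (3), so the two series are equal by Lemma 2.1. The converse is immediate. Decidability follows from the Tarski–Seidenberg theorem. ∎

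The exponential growth of $m_*$ with $n$ cannot be avoided, even when no reaction has more than two molecules on either side.

**Theorem 4.2.** For each $n\ge2$ there is a network with $n$ species and degree $4$, and there are two positive rate vectors, with the following properties. Each vector has a globally attracting, exponentially stable equilibrium. Their limiting cumulants agree through order $2^{n-1}$ and differ at order $2^{n-1}+1$.

*Proof.* For $1\le i<n$, take the reactions
$$2\mathrm X_i\xrightarrow{1}\mathrm X_i+\mathrm X_{i+1},\quad \mathrm X_i+\mathrm X_{i+1}\xrightarrow{2}\mathrm X_i,\quad \emptyset\xrightarrow{1}\mathrm X_i+\mathrm X_{i+1},\quad \mathrm X_i\xrightarrow{1}2\mathrm X_i,\quad \mathrm X_i\xrightarrow{1}\emptyset .$$
Add $\emptyset\xrightarrow{1}2\mathrm X_1$ and $\mathrm X_1\xrightarrow{2}\emptyset$. For every $i\le n$, add $\emptyset\rightleftharpoons\mathrm X_i$ with both rates equal to $1$. The rates of repeated reactions are summed. With $v=a-\mathbf 1$, expanding (3) gives
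$$H=u_1^2+\sum_{i<n}z_iu_{i+1}v_i^2-\sum_{i\le n}u_iv_i\Theta_i,$$
where
$$\Theta_i=1+2\cdot\mathbb 1_{i=1}+2z_{i-1}a_{i-1}\mathbb 1_{i>1}+(1+z_ia_i)\mathbb 1_{i<n}.$$
The second rate vector doubles both rates of $\emptyset\rightleftharpoons\mathrm X_n$, so its Hamiltonian is $H'=H-u_nv_n$.

For the first vector the rate equations are $\dot v_1=-\Theta_1v_1$ and $\dot v_{i+1}=v_i^2-\Theta_{i+1}v_{i+1}$, with $z=\mathbf 1$. For the second, $\Theta_n$ increases by $1$. Since $\Theta_i\ge1$ on the orthant, in both cases $x^*=\mathbf 1$ is globally attracting and exponentially stable.

Let $W$ solve (3) for $H$. Write $W=\sum_iu_i+U$, so that $v=\nabla U$, and let $\theta_i>0$ be the value of $\Theta_i$ at $u=v=0$. Then
$$\sum_i\theta_iu_i\partial_iU=u_1^2+\sum_{i<n}z_iu_{i+1}v_i^2-\sum_iu_iv_i(\Theta_i-\theta_i). \tag{9}$$
Put $o_i=2^{i-1}$. We claim that every monomial of $U$ divisible by $u_j$ has degree at least $o_j+1$.

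We use induction on the degree. The terms of a given degree on the right of (9) involve only terms of $U$ of lower degree. For these, each monomial of $v_i$ has degree at least $o_i$, and at least $o_j$ if it contains $u_j$. So each monomial of $u_{i+1}v_i^2$ has degree at least $1+2o_i=1+o_{i+1}$, and it has the claimed property for every variable that it contains. Multiplication by $z_i$ preserves the property. The monomials of $u_iv_i$ have the property, and multiplication by $u_i$, $u_{i-1}$, $v_i$ or $v_{i-1}$ preserves it. This proves the claim.

Let $\beta_i$ be the coefficient of $u_iu_1^{o_i}$ in $u_iv_i$. Then $\beta_1=1/\theta_1$. By the claim, the last sum in (9) contains $u_{i+1}$ only in degrees at least $o_{i+1}+2$. Comparing coefficients of $u_{i+1}u_1^{o_{i+1}}$ gives
$$\beta_{i+1}=\frac{\beta_i^2}{\theta_{i+1}+o_{i+1}\theta_1}>0 .$$
Thus $H'(u,\nabla W)=-u_nv_n$ has order exactly $o_n+1$. Lemma 2.1 gives the conclusion. ∎

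## 5 Identifiability at Finite Volume

To relate $W_k$ to the CME, we need control of the process away from the equilibrium.

**Definition 5.1.** A vector $k\in K$ is *dissipative* if there is $\eta\in\mathbb R^n_{>0}$ such that
$$\eta\cdot\zeta_j\le0\ \text{ whenever }|y_j|\ge2,\qquad \sum_{j:\,y_j=e_i}k_j\,\eta\cdot\zeta_j<0\ \text{ for every }i .$$
It is *regular* if, in addition, $x^*(k)$ attracts all of $\mathbb R^n_{\ge0}$.

The rate vectors in Example 1 and Theorem 4.2 are regular, with $\eta=\mathbf 1$. The next lemma justifies the classical expansion of [15] in our setting.

**Lemma 5.1.** If $k$ is regular, the CME has a unique stationary distribution at every volume, and $G$ is analytic on a polydisc centered at $0$ with all radii greater than $1$. For each $\alpha$, $w_\alpha^h(k)\to w_\alpha(k)$ as $h\to0$, uniformly on compact sets of regular vectors.

*Proof.* All constants below can be chosen uniformly for $k$ near a given regular vector.

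*Tails.* Let $\mathcal A$ be the generator, and let $V=e^{\vartheta\eta\cdot X}$ with $\vartheta>0$ small. Dissipativity gives
$$\mathcal AV\le(C/h-c|X|)V\le-V/h+(C/h)e^{C'/h}.$$
From any nonzero state, some first order reaction lowers $\eta\cdot X$. So $0$ is reachable from every state, and there is a single closed class. By the Foster–Lyapunov theorem [17], the chain does not explode and has a unique stationary distribution, with $\mathbb EV\le Ce^{C'/h}$.

This gives the analyticity of $G$ and justifies (1). It also shows that, for a fixed large $R$, the event $\{\eta\cdot hX>R\}$ contributes $O(e^{-1/h})$ to each moment of $hX$.

*Concentration.* For large $R$, the compact set $B_R=\{x\ge0:\eta\cdot x\le R+1\}$ is forward invariant under the flow $\phi_t$ of the rate equation. Every trajectory from $B_R$ enters a small neighborhood of $x^*$ within a bounded time, and this persists for nearby $k$. Hence $x^*$ is continuous in $k$, and $|\phi_t(x)-x^*|\le Ce^{-ct}|x-x^*|$ on $B_R$. For large $T$, the function
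$$\Psi(x)=\int_0^T|\phi_t(x)-x^*|^2dt$$
is smooth near $B_R$, is comparable to $|x-x^*|^2$, and satisfies $f\cdot\nabla\Psi\le-\frac12|x-x^*|^2$ on $B_R$. Extend it smoothly with compact support.

Put $\bar x=hX-x^*$. For an integer $p\ge1$, Taylor's formula and Young's inequality give, on $\{\eta\cdot hX\le R\}$,
$$\mathcal A\big[\Psi(hX)^p\big]\le-c|\bar x|^{2p}+Ch(|\bar x|+h)^{2p-2}\le-\tfrac c2|\bar x|^{2p}+C'h^p .$$
The left side has stationary mean zero. With the tail estimate, this gives $\mathbb E|\bar x|^{2p}=O(h^p)$.

*Expansion.* Put $\tau=\sqrt h$ and $\Gamma(\nu)=G(\mathbf 1+\tau\nu)e^{-x^*\cdot\nu/\tau}$. With logarithms taken componentwise,
$$\Gamma(\nu)=\mathbb E\exp\Big(\frac{\bar x}{\tau}\cdot\frac{\log(\mathbf 1+\tau\nu)}{\tau}\Big)\,\exp\Big(x^*\cdot\frac{\log(\mathbf 1+\tau\nu)-\tau\nu}{\tau^2}\Big).$$
So each Taylor coefficient of $\Gamma$ is bounded as $\tau\to0$. Since $f(x^*;k)=0$, dividing (1) by $\tau^2$ gives
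$$(\mathcal L_0+\tau\mathcal L_1+\cdots)\Gamma=0. \tag{10}$$
This is a finite sum of differential operators with polynomial coefficients, and $\mathcal L_0$ is $\nu\cdot J\nabla$ plus multiplication by a quadratic form. A series $\Gamma_1$ with zero constant term is recovered from $\mathcal L_0\Gamma_1$ degree by degree, as in Lemma 2.1.

Equation (2) has a formal solution $\widehat W=W_k+hW^{(1)}+h^2W^{(2)}+\cdots$ that vanishes at $u=0$. Indeed, the terms of order $h^p$ require $\nabla_aH_k(u,\nabla W_k)\cdot\nabla W^{(p)}$ to equal a known series without constant term, and this is again solved degree by degree. Then
$$\widehat\Gamma=\exp\big(\tau^{-2}\widehat W(\tau\nu,\tau^2)-x^*\cdot\nu/\tau\big)$$
is a formal power series in $(\tau,\nu)$ that solves (10).

Let $\Gamma_1$ be $\Gamma$ minus the truncation of $\widehat\Gamma$ at order $\tau^N$. It has zero constant term and bounded coefficients. Coefficient by coefficient,
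$$\mathcal L_0\Gamma_1=-(\tau\mathcal L_1+\cdots)\Gamma_1+O(\tau^{N+1}).$$
So if all coefficients of $\Gamma_1$ are $O(\tau^j)$ with $j\le N$, they are all $O(\tau^{j+1})$. Hence $\widehat\Gamma$ is the asymptotic expansion of $\Gamma$ to every order. Taking logarithms gives $w^h_\alpha\to w_\alpha$. ∎

**Theorem 5.1.** Assume Condition 1.

**(a)** Suppose that every $k\in K$ is regular. The statements of Theorem 3.1 hold if and only if, for each compact $K_0\subset K$, there are $M$, $C$ and $\Omega_0$ such that
$$\operatorname{dist}(k',\mathbb Rk)\le C\max_{|\alpha|\le M}|w_\alpha^h(k)-w_\alpha^h(k')|\qquad\text{for all }k,k'\in K_0,\ \Omega\ge\Omega_0. \tag{11}$$
In that case one may take $M=m_*+D$. Moreover, for large $\Omega$, no $k\in K_0$ shares its exact stationary distribution with any nonproportional positive rate vector.

**(b)** Suppose that every reaction has order at most one, and fix any volume. The statements of Theorem 3.1 hold if and only if any two vectors of $K$ with the same exact stationary distribution are proportional. Exact global identifiability is therefore decidable for these networks.

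*Proof.* (a) If (11) holds, let $\Omega\to\infty$ with $K_0=\{k,k'\}$. Lemma 5.1 shows that $W_k=W_{k'}$ implies $k'\in\mathbb Rk$.

Conversely, assume the statements of Theorem 3.1. The terms of (2) of degree at most $m_*$ have the form $A^h(w^h(k))k=0$. The matrix $A^h(w)$ is polynomial in $h$ and in the $w_\alpha$ with $|\alpha|\le m_*+D$, and $A^0=A_{m_*}$. By Lemma 3.1, $A_{m_*}(w(k))$ has rank $r-1$ on $K_0$. By compactness and Lemma 5.1, the $(r-1)$th singular value of $A^h(w^h(k))$ is at least some $c>0$ for $k\in K_0$ and small $h$. Its kernel contains $k$, so
$$c\operatorname{dist}(k',\mathbb Rk)\le|A^h(w^h(k))k'|\qquad\text{for every }k'\in\mathbb R^r. \tag{12}$$
For $k'\in K_0$, the right side equals $|(A^h(w^h(k))-A^h(w^h(k')))k'|$. The arguments of the polynomial matrix $A^h$ are bounded, so (11) follows. If instead $k'$ is any positive vector for which the distribution of $k$ is stationary, then (1) holds with $k'$, and the right side of (12) is zero.

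(b) Here $f$ is affine, and $J$ is Hurwitz with nonnegative entries off the diagonal. So $\eta^TJ<0$ for some $\eta>0$, and every $k\in K$ is regular. Equation (2) coincides with (3), so $W^h=W_k$ for every $h$ by Lemma 2.1. The function $G$ is determined by its Taylor series at $\mathbf 1$. Two stationary distributions are therefore equal if and only if $W_k=W_{k'}$. ∎

**Example 2 (continued).** This network has order one. At every volume and for every $k\in K$, the exact moments of order at most three determine all six rate constants up to a common factor. At the symmetric parameter values, the mean and covariance do not.

## 6 Conclusion

We have extended the LNA certificate of [11] to a necessary and sufficient test for global identifiability from limiting cumulants, for fully observed mass action networks with a unique, exponentially stable equilibrium. The test terminates at an order that depends only on the degree and the number of species. For regular rate vectors it characterizes identifiability of the exact CME uniformly in large volumes, and for networks of order at most one it characterizes exact identifiability at every volume.

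Two questions remain open. First, for bimolecular networks the number of cumulant orders needed to distinguish two rate vectors lies between $2^{n-1}+1$ and $2^{O(n^2\log n)}$, and we do not know its true growth. Second, we do not decide exact identifiability of a nonlinear network at a prescribed finite volume, where corrections in $1/\Omega$ may separate parameters with equal limiting cumulants.
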